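# The error of the replica-symmetric formula for sparse approximation with a random overcomplete basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest distortion $\epsilon_0$ with which a Gaussian vector in $\mathbb R^M$ can be represented by $rM$ columns of a Gaussian matrix having $M/\alpha$ columns. Nakanishi-Ohno, Obuchi, Okada and Kabashima derived a replica-symmetric formula $\epsilon_{\rm RS}$ for this quantity, and from it the scaling $\epsilon_0\propto\alpha^{2r/(1-r)}$. We prove that, for every compression rate $r\in(0,1)$ and every sufficiently small fixed $\alpha$, the formula strictly underestimates the distortion in the large-system limit. We also determine the relative error. It is asymptotic to an explicit constant times $\alpha^{r/(1-r)}\sqrt{\ln(1/\alpha)}$, so the formula is correct on every coarser scale. As a consequence, we obtain an explicit two-term expansion of $\epsilon_0$, whose second term changes its form at $r=1/2$. The proofs use conditional first and second moments and make no replica assumption.

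## I. Introduction

Many methods of data compression describe a signal by a few vectors taken from an overcomplete basis. A larger basis offers more combinations and hence a smaller distortion. Finding the best combination is NP-hard in general [2], but its distortion is the benchmark for every practical algorithm.

For a Gaussian basis, Nakanishi-Ohno, Obuchi, Okada and Kabashima [1] computed the entropy of the combinations with a given distortion under the replica-symmetric (RS) ansatz. They identified the minimum distortion with the point where this entropy vanishes, and noted that replica symmetry might be broken.

In this paper we determine how accurate their prediction is when the basis is highly overcomplete. We show that good combinations disappear while the RS entropy is still positive, and we calculate the entropy left at that point by matching upper and lower bounds.

Section II describes the model, the RS formula and earlier work. Section III states the results and explains the origin of the correction, and section IV concludes. Complete proofs are given in the appendices.

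## II. Problem setting

### A. Sparse approximation and the minimum distortion

Fix $r\in(0,1)$, and put $k=\lfloor rM\rfloor$, $n=M-k$, $N=\lfloor M/\alpha\rfloor$ and $L=\ln(1/\alpha)$. The data vector $y\in\mathbb R^M$ and the basis matrix $A\in\mathbb R^{M\times N}$ are independent, with i.i.d. entries from $\mathcal N(0,\sigma_y^2)$ and $\mathcal N(0,1/M)$, respectively. We write $\mathbb R^S$ for the vectors supported in $S\subset\{1,\dots,N\}$, a subscript $S$ for restriction to $S$, and $|\cdot|$ for the Euclidean norm. The minimum distortion $\epsilon_0$ is defined by

$$D_S=\min_{x\in\mathbb R^S}\frac{|y-Ax|^2}{|y|^2},\qquad D_*=\min_{|S|=k}D_S,\qquad \epsilon_0=\frac{|y|^2}{2M}D_* .\tag{1}$$

Each $D_S$ has a beta distribution. Its tail bound and $\binom Nk\le(eN/k)^k$ give, for $0<d<1-r$ [5, equations (23) and (25)],

$$\mathbb E\,\#\{S:|S|=k,\ D_S\le d\}\le e^{o(M)}\Big(\frac d{D_\alpha}\Big)^{n/2},\qquad D_\alpha=(1-r)\Big(\frac{r^{3/2}\alpha}{e}\Big)^{\frac{2r}{1-r}}.\tag{2}$$

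This uses only the isotropy of $y$. Hence $\epsilon_{\rm cov}=\sigma_y^2D_\alpha/2$ is an asymptotic lower bound for every basis chosen independently of $y$. We call it the covering bound.

Throughout, $\alpha$ is sufficiently small in terms of $r$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $r$. The notation $o(\cdot)$ and "with high probability" (w.h.p.) refer to $M\to\infty$ at fixed $\alpha$. The symbol $\sim$ between deterministic quantities refers to $\alpha\to0$.

### B. The replica-symmetric formula

Given positive numbers $\lambda,\kappa,q$, let $H$ have the law $\mathcal N(0,1+q)$ and set

$$Y=\lambda e^{\kappa H^2/2},\qquad p=\frac Y{1+Y},\qquad f(H)=pH,\tag{3}$$

$$\gamma=\frac1\alpha\mathbb E[pH^2],\qquad \Sigma=-\frac1\alpha\mathbb E[p\ln p+(1-p)\ln(1-p)].\tag{4}$$

As shown in Appendix A1, the equations of state of [1] and the condition of zero entropy reduce to

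$$\mathbb Ep=r\alpha,\qquad \mathbb E[p^2H^2]=\alpha q,\qquad \kappa(\gamma-q)=1-r-D,\tag{5a–c}$$

$$\Sigma+\frac{1-r}2\ln\frac{eD}{1-r}-\frac D2=0.\tag{5d}$$

The prediction of [1] is that $\epsilon_0$ converges to $\epsilon_{\rm RS}=\sigma_y^2D/2$.

### C. Related work

Lower bounds valid for all bases were obtained by Fletcher, Rangan, Goyal and Ramchandran [3], Akçakaya and Tarokh [4], and Mulayoff and Michaeli [5]. The last paper also attains the exponent in (2), with a larger constant, by block-diagonal bases when $1/r$ is an integer. Instabilities of the RS solution were studied non-rigorously in [6]. Variational formulas have recently been proved for non-convex spin glasses, the Hopfield model and the perceptron [7–9]. We do not use these formulas, and we know of no evaluation of them that gives the correction found here.

Our proofs borrow several ideas. Conditioning on an iteration, so that the first moment becomes the RS expression, is due to Bolthausen [10] and Ding and Sun [11]; see also [12]. Improving a first-moment bound by counting the neighbors of one solution goes back to work on satisfiability [13]. Truncating the second moment by the size of a cluster was used in [14], and for sparse regression codes in [15]. Combining the second moment with concentration is due to Frieze [16]. Our contribution is a count of enlarged supports and a construction with a gap in the coefficients, whose estimates match.

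## III. Analysis of ideal performance

### A. Result in the limit $M\to\infty$

**Theorem.** *For every $r\in(0,1)$ there is $\alpha_0(r)>0$ with the following property. If $0<\alpha\le\alpha_0(r)$, then (5) has a positive solution. For every such solution, $D=D_\alpha(1+O(\alpha^c))$, and w.h.p.*

$$\ln\frac{\epsilon_0}{\epsilon_{\rm RS}}=\frac{4r^{3/2}}{\sqrt\pi\,(1-r)^2}\sqrt{DL}\,\big(1+O(L^{-1/3})\big).\tag{6}$$

We point out two consequences. First, $\epsilon_0$ exceeds $\epsilon_{\rm RS}$ by an amount that does not vanish as $M\to\infty$, so the RS prediction is not exact. Second, its relative error is only of order $\alpha^{r/(1-r)}\sqrt L$. At $r=0.9$, for example, this is $\alpha^9\sqrt L$.

### B. Origin of the correction

Define

$$\Gamma=\frac{2r^{3/2}}{\sqrt\pi\,(1-r)}\sqrt{DL},\qquad \Lambda=\lambda\sqrt{\frac D{1-r}},\qquad \eta=L^{-1/3}.\tag{7}$$

We prove that w.h.p.

$$(1-4\eta)\Gamma\le\frac{1-r}2\ln\frac{D_*}{D}\le(1+8\eta)\Gamma.\tag{8}$$

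Since $|y|^2/M\to\sigma_y^2$, this and Lemma 1 of Appendix A give the theorem. Errors of order $\sqrt D$ in the entropy are harmless, because $\eta\Gamma\asymp L^{1/6}\sqrt D$. We describe the two arguments informally here.

*Lower bound (Appendix C).* Give a support of size $k+j$ the weight $\Lambda^j(D/D_S)^{(n-j)/2}$. A conditional first moment bounds the total weight by $e^{CM\sqrt D}$. Adding a column whose normalized correlation with the residual is $\xi$ multiplies the weight by about $\Lambda e^{\xi^2/2}$. This factor cancels the Gaussian density of $\xi$ up to the level $\xi_*\approx\sqrt{2L/(1-r)}$, where it reaches one. A single good support therefore brings with it enlarged supports of entropy $2\xi_*\Lambda/(\alpha\sqrt{2\pi})\approx\Gamma$. It can exist only if the RS entropy is at least this large.

*Upper bound (Appendix D).* Columns with small coefficients can be exchanged cheaply, which spoils the second moment. We forbid non-zero coefficients smaller than $\theta\approx\sqrt{2DL/(1-r)^3}$ in absolute value. This suppresses the exchanges, at an entropy cost of $2\theta(\lambda/\alpha)\sqrt{\kappa/2\pi}\approx\Gamma$.

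### C. Comparison with the covering bound in the limit $\alpha\to0$

Adding the expansion (A6) of the RS solution to (6) gives a fully explicit result.

**Corollary.** *Define*

$$g_r(\alpha)=\begin{cases}\dfrac{4r^{3/2}}{\sqrt\pi\,(1-r)^2}\sqrt{D_\alpha L},& r<1/2,\\[3mm] \dfrac{1+2/e}{\sqrt{2\pi}}\,\alpha\sqrt L,& r=1/2,\\[3mm] \dfrac{r^3}{(1-r)\sqrt{2r-1}}\,\alpha,& r>1/2.\end{cases}$$

*For every $\varepsilon>0$ and all $\alpha$ sufficiently small in terms of $r$ and $\varepsilon$, w.h.p.*

$$\Big|\frac{\epsilon_0}{\epsilon_{\rm cov}}-1-g_r(\alpha)\Big|\le\varepsilon\,g_r(\alpha).\tag{9}$$

For $r>1/2$, the RS formula predicts the second term correctly. For $r<1/2$, it misses the leading part of that term entirely. At $r=1/2$ both effects contribute, and the summand $2/e$ is the part that the RS formula misses.

## IV. Conclusion

We have shown that the RS formula for the minimum distortion fails for highly overcomplete Gaussian bases at every compression rate, and we have found the leading term of its error. This also gives the exact rate at which a Gaussian basis approaches the covering bound. We have not estimated $\alpha_0(r)$, so the theorem makes no claim about moderate values such as $\alpha=0.5$, which was simulated in [1]. The $\ell_1$-based method of [1] is not treated here.

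## Appendix A: Calculations for the RS solution

### 1. Reduction of the equations of state

Under (5a,b), Gaussian integration by parts gives

$$\gamma=(1+q)\,\mathbb Ef'(H)/\alpha=(1+q)\{r+\kappa(\gamma-q)\}.\tag{A1}$$

With (5c), this becomes

$$\gamma=(1+q)(1-D),\qquad \mathbb Ef'(H)=\alpha(1-D).\tag{A2}$$

The definitions and (5a) also give

$$\alpha^{-1}\mathbb E\ln(1+Y)=\Sigma+r\ln\lambda+\kappa\gamma/2.\tag{A3}$$

The rest of this subsection only identifies (5) with the formula of [1]. We use the notation of that paper, with $\sigma_y=1$, and put $\kappa=\hat Q+\hat q$ and $D=\kappa/\mu$. Its equations give $\hat q=\kappa^2(1+q)$, so its $Y$ has the form (3), and its equations for $r$ and $q$ are (5a,b). They also give

$$\chi=\frac r{1-r},\qquad (1-r)(Q-q)=\gamma-q,\qquad 1+\chi+\mu(Q-q)=\frac1D,$$

which yield (5c). By (A2), $2\epsilon=\hat\chi/\mu^2=D(\gamma-q)+D^2(1+q)=D$.

With $\upsilon=D/(1-r)$, we further have $\lambda=\upsilon^{-1/2}e^{-\hat r/2}$, $\hat\chi\chi/\mu=\kappa r/(1-r)$, and

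$$\hat QQ+\hat qq=\kappa q+(1-\upsilon)\{1-\kappa(1+q)\}.$$

Substituting these and (A3) into the entropy $\phi_0+\mu\epsilon$ gives $\Sigma+\frac{1-r}2(\ln\upsilon+1-\upsilon)$, the left side of (5d).

### 2. The limit $\alpha\to0$

**Lemma 1.** *Equations (5) have a positive solution. Every positive solution satisfies*

$$q\le\alpha^c,\quad \kappa=1-r+O(D),\quad \lambda=r^{3/2}\alpha(1+O(\alpha^c)),\quad D=D_\alpha(1+O(\alpha^c)),\tag{A4}$$

*and, for some $c_1=c_1(r)>0$,*

$$\mathbb E[Ye^{c_1H^2}]\le C\alpha,\qquad \mathbb E[pYe^{c_1H^2}]\le\alpha^{1+c}.\tag{A5}$$

*If $r\le3/5$, then $q^2\le\sqrt D$. Moreover,*

$$\ln\frac D{D_\alpha}\ \begin{cases}=O(\sqrt D),&r<1/2,\\ \sim\alpha\sqrt{L/2\pi},&r=1/2,\\ \sim r^3\alpha/\{(1-r)\sqrt{2r-1}\},&r>1/2.\end{cases}\tag{A6}$$

*Proof.* Write $H=\sqrt{1+q}\,z$ and $\kappa'=\kappa(1+q)$. Let $\varrho$ have density $p/(r\alpha)$ with respect to the standard normal law of $z$. For any positive solution, (A2) shows that $D<1$ and that $\varrho$ has second moment $(1-D)/r<1/r$.

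*A priori bounds.* Since $p$ increases with $|z|$ and has mean $r\alpha$, it is $O(\alpha)$ on any fixed interval $[-Z,Z]$. There the Lebesgue density of $\varrho$ is proportional to $(1+O(\alpha))e^{-(1-\kappa')z^2/2}$. If $\kappa'>1-r/2$, a large fixed $Z$ would make the second moment exceed $1/r$. Hence $\kappa'\le1-r/2$.

Now assume only (5a) and $0<\kappa'\le1-r/2$. From $\lambda/(1+\lambda)\le p\le Y$ we get $\lambda\asymp\alpha$ and $\Sigma\ge-\alpha^{-1}\mathbb E[p\ln Y]\ge rL-C$. For $1\le s\le2$ we have $p^2\le pY\le Y^s$. Taking $s>1$ close to one and $c_1$ small proves (A5) with $2z^2$ in place of $H^2$.

For a solution, (5b,d) therefore give $q,D\le\alpha^c$, and (A5) follows. By (A2) and (5c),

$$\kappa=\frac{1-r-D}{1-D(1+q)}.\tag{A7}$$

Thus $\kappa=1-r+O(D)$ and $\kappa'=1-r+O(\alpha^c)$. The estimate of $\lambda$ follows from $\lambda/\sqrt{1-\kappa'}=\mathbb EY=r\alpha+\mathbb E[pY]$. Also $q\le C_s\alpha^{s-1}$ for each fixed $1<s<\min\{2,1/(1-r)\}$.

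*Existence.* For $(q,D)$ in a small fixed square $[0,c]^2$, define $\kappa$ by (A7) and $\lambda$ by (5a). Then $0<\kappa'\le1-r/2$. By the preceding bounds, the continuous map

$$(q,D)\mapsto\Big(\alpha^{-1}\mathbb E[p^2H^2],\ (1-r)e^{-1+(D-2\Sigma)/(1-r)}\Big)$$

sends the square into its interior, so it has a fixed point. At this point (A1) is a linear equation for $\gamma$ with the unique solution $(1+q)(1-D)$. Hence (5c) holds as well.

*Expansion.* Put $\psi(p)=p+(1-p)\ln(1-p)$, and let KL denote relative entropy. Then

$$\Sigma=r\ln\frac e{r\alpha}-r\,{\rm KL}(\varrho\,\|\,\mathcal N(0,1))-\frac{\mathbb E\psi(p)}\alpha .$$

Using the second moment of $\varrho$ and (5d), we find

$$\ln\frac D{D_\alpha}=\frac{2\mathcal E}{1-r}+O(D),\qquad \mathcal E=\frac{\mathbb E\psi(p)}\alpha+r\,{\rm KL}\Big(\varrho\,\Big\|\,\mathcal N\big(0,\tfrac{1-D}r\big)\Big).$$

The last relative entropy is at most ${\rm KL}(\varrho\|\varrho_0)$ for $\varrho_0=\mathcal N(0,1/(1-\kappa'))$. Since $d\varrho/d\varrho_0\propto1-p$, the $\chi^2$-divergence bounds it by $C\alpha^{-1}\mathbb E[Yp^2]$. Also, $\psi(p)=Y^2/2+O(Y^3)$ for $Y\le1$, and $0\le\psi\le1$. Consequently

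$$\alpha\mathcal E=\tfrac12\mathbb E[Y^2;Y\le1]+O\big(\mathbb E\min\{Y,Y^3\}\big).$$

We have $\mathbb P(Y>u)\le(\lambda/u)^{1/\kappa'}$ and $\lambda^{1/\kappa'}\asymp\alpha^{1/(1-r)}$. There are three cases.

- If $r<1/2$, both terms are $O(\alpha^{1/(1-r)})$.
- If $r=1/2$, the error is $O(\alpha^2)$. The event $Y\le1$ is $|z|\le z_*$ with $z_*\sim2\sqrt L$, so $\mathbb E[Y^2;Y\le1]\sim4\lambda^2\sqrt{L/2\pi}$.
- If $r>1/2$, the error is $O(\alpha^{2+c})$ and $\mathbb E[Y^2;Y\le1]\sim\lambda^2/\sqrt{2r-1}$.

This proves (A6) and the last part of (A4). Finally, for $r\le3/5$ the exponent $s$ above can be chosen with $2(s-1)>r/(1-r)$, which gives $q^2\le\sqrt D$. ∎

## Appendix B: Conditioning of the basis matrix

By rotation invariance and scaling, we take $y=(\sqrt M,0,\dots,0)$ from now on. We use the following standard facts.

- A $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $z$ with probability at most $2e^{-z^2/2K^2}$. The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, are within $\sqrt b+z$ of $\sqrt a$ with probability at least $1-2e^{-z^2/2}$ [17].
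- For a smooth function $F$ of a standard normal variable, $\|F-\mathbb EF\|_s\le C_s\|F'\|_s$ for $s\ge2$, with $C_2=1$ (Poincaré inequality [18]).
- A Bernoulli$(p)$ variable $X$ satisfies $\mathbb Ee^{s(X-p)}\le e^{s^2\sigma^2(p)/2}$, where $\sigma^2(p)=(1-2p)/\{2\ln((1-p)/p)\}\le1/4$ (Kearns–Saul inequality [19]).

### 1. A scalar recursion

Let $H(\cdot)$ be a Brownian motion and $H=H(1+q)$. Put $q_{-1}=-1$, $q_0=0$ and $F_0=\mathbb Ef(H)=0$. For $j\ge1$ define

$$F_j=\mathbb E[f(H)\mid H(1+q_{j-1})],\qquad q_j=\mathbb EF_j^2/\alpha.$$

Write $\beta_j=\sqrt{q_j-q_{j-1}}$, so that $\beta_0=1$. Inductively, $q_j<q$ by the strict Jensen inequality and (5b). Correlating $F_j-F_{j-1}$ with the last Brownian increment gives

$$\sqrt\alpha\,\beta_j=\|F_j-F_{j-1}\|_2\ge\beta_{j-1}\mathbb Ef'(H)=\beta_{j-1}\alpha(1-D)>0.\tag{B1}$$

Since $0\le f'\le p(1+H^2)$, the Poincaré inequality and (A5) give $q-q_j\le\alpha^c(q-q_{j-1})$. We can therefore fix $t_*=t_*(r)\ge1$ with

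$$q-q_{t_*-1}\le\alpha D^2.\tag{B2}$$

For $t\in\{0,t_*\}$, the normalized Brownian increments are independent standard normal variables $h_0,\dots,h_t$ with

$$H=\sum_{j<t}\beta_jh_j+\sqrt{q-q_{t-1}}\;h_t.\tag{B3}$$

The variables $V_j=(F_j-F_{j-1})/(\sqrt\alpha\beta_j)$, $1\le j\le t$, are orthonormal. Each $V_j$ is a function of $h_0,\dots,h_{j-1}$, and $\mathbb E[V_jf(H)]=\sqrt\alpha\beta_j$.

If $r>3/5$, then $\frac{12}5\kappa(1+q)\le0.97$, so $\|f'(H)\|_{12/5}\le C\alpha$. The Poincaré inequality in $h_{j-1}$ and (B1) then yield

$$\|V_j\|_{12/5}\le C\qquad(r>3/5).\tag{B4}$$

### 2. Representation of the distortion

**Lemma 2.** *After enlarging the probability space, there is a σ-field $\mathcal F$ with the following objects.*

- *The vectors $h_0,\dots,h_t\in\mathbb R^N$ are independent, standard Gaussian and $\mathcal F$-measurable.*
- *The matrix $G$ has $M'=M-t-1$ rows, $N$ columns and i.i.d. $\mathcal N(0,1/M)$ entries, and is independent of $\mathcal F$.*

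*Let $v_1,\dots,v_t$ be the Gram–Schmidt orthonormalization of the vectors $V_j(h_0,\dots,h_{j-1})$, evaluated coordinatewise. Let $\Pi$ project onto their orthogonal complement. Then, for all $x$,*

$$|y-Ax|^2=M|u(x)|^2+|G\Pi x|^2.\tag{B5}$$

*Here $u=(u_0,\dots,u_t)$ is an $\mathcal F$-measurable affine map with*

$$u_0(x)=1-\frac{h_0\cdot x}M,\qquad u_j(x)=a_j(x)-\frac{h_j\cdot x}M+o(1)\frac{|x|}{\sqrt M},\qquad a_j(x)=\frac{v_j\cdot x}{\sqrt M}.$$

*The $o(1)$ term tends to zero in probability, uniformly in $x$.*

*Proof.* Let $h_0^{\rm T}/\sqrt M$ be the first row of $A$, and let $G_0$ consist of the other rows. Let $\Pi_j$ project away from $v_1,\dots,v_j$.

At step $j$, the unrevealed term is $|G_{j-1}\Pi_{j-1}x|^2$, and $v_j$ is already determined. Reveal $g=G_{j-1}v_j$ and rotate the rows so that $g$ lies on the first positive axis. The matrix $G_{j-1}\Pi_j$ is independent of $g$, so the rotation preserves its law. Complete it with independent Gaussians in the directions $v_1,\dots,v_j$. Call its first row $-h_j^{\rm T}/\sqrt M$ and its other rows $G_j$.

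This splits off $Mu_j(x)^2$, where $u_j(x)=|g|a_j(x)-h_j\cdot\Pi_jx/M$. Finally, $|g|\to1$ and $|h_j-\Pi_jh_j|$ is bounded in probability. ∎

We now also write $H\in\mathbb R^N$ for the vector (B3), and put $p_i=p(H_i)$, $m_i=f(H_i)$ and $a=(a_1,\dots,a_t)$. By the law of large numbers, $\sqrt N v_j=V_j+\sum_{l\le j}o(1)V_l$. We work on an $\mathcal F$-measurable event, of probability tending to one, on which the finitely many empirical averages used below are within $o(1)$ of their limits.

In particular, $|m|^2=Mq+o(M)$. For $t=t_*$, (A2) and (B2) give

$$a_j(m)=\beta_j+o(1),\qquad |u(m)|\le CD,\qquad |\Pi m|^2\le\alpha D^2M+o(M).\tag{B6}$$

## Appendix C: Calculations for the lower bound

In this appendix, $t=0$ if $r\le3/5$ and $t=t_*$ otherwise. Note that $\Lambda\asymp\alpha^{1/(1-r)}$.

### 1. The conditional first moment

Define
$$\tilde D_S=\inf\{|G\Pi x|^2/M:\ x\in\mathbb R^S,\ |u(x)|^2\le2D\}.$$
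If $D_S\le2D$, then $\tilde D_S\le D_S$ by (B5).

**Lemma 3.** *Uniformly for $0\le j\le2\Gamma M$ and $D/2\le d\le2D$,*

$$\sum_{|S|=k+j}\mathbb P(\tilde D_S\le d\mid\mathcal F)\le\Lambda^{-j}(d/D)^{(n-j)/2}e^{CM\sqrt D}.\tag{C1}$$

*Proof. Step 1: one support.* Let $\tau_S$ be the supremum of $M/|\Pi x|^2$ over $x\in\mathbb R^S$ with $|u(x)|^2\le2D$. Supports with no such $x$ contribute nothing. Decompose $\mathbb R^S=U\oplus W$ orthogonally, where $\dim U=2t+1$, and $a$ and the linear part of $u$ vanish on $W$. Then $\Pi$ is the identity on $W$, and $\Pi U\perp W$.

Project $G|_{\Pi U}$ away from $GW$. The result is a Gaussian matrix with $n-j+t$ rows and at most $2t+1$ columns. If $\tilde D_S\le d$, its least squared singular value is at most $d\tau_S\le de^{\tau_S-1}$.

Discard $t$ rows, and apply $\mathbb P(\chi^2_\nu\le z)\le(ez/\nu)^{\nu/2}$ on a $1/M$-net of the unit sphere. The net has polynomial size, and the matrix has norm at most $\sqrt M$ except with probability $e^{-cM^2}$. Thus

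$$\mathbb P(\tilde D_S\le d\mid\mathcal F)\le e^{o(M)}\Big(\frac{eMd}{n-j}\,e^{\tau_S-1}\Big)^{(n-j)/2}.\tag{C2}$$

*Step 2: a bound on $\tau_S$.* Put $\gamma_S=|H_S|^2/M$. We claim that

$$\tau_S-1\le\zeta(\gamma_S-\gamma)+5|a(H_S-m)|^2+C\sqrt D,\tag{C3}$$

where $\zeta$ is deterministic and $(\zeta-1)^2\le C\sqrt D$.

If $t=0$, the constraint gives $h_0\cdot x\ge M(1-\sqrt{2D})$. By the Cauchy–Schwarz inequality, $\tau_S\le\zeta\gamma_S$ with $\zeta=(1+C\sqrt D)/(1+q)$. The claim follows from (A2) and $q^2\le\sqrt D$.

If $t=t_*$, Hölder's inequality and (B4) give, for every $z$ with at most $M$ non-zero entries,

$$|a(z)|^2\le C\alpha^{1/6}|z|^2/M\le|z|^2/(2M).\tag{C4}$$

Let $\beta'=(\beta_1,\dots,\beta_{t-1},\sqrt{q-q_{t-1}})$, so that $|\beta'|^2=q$. For an admissible $x$, (B3) gives

$$H\cdot x/M=1+\beta'\cdot a(x)+O(\sqrt D)+o(1)|x|/\sqrt M.$$

Put $\tau=M/|\Pi x|^2$ and $z=\tau x$. Then $|z|^2/M-|a(z)|^2=\tau$, and $|z|^2\le2M\tau$ by (C4). Therefore

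$$\begin{aligned}\tau(1-C\sqrt D)-o(1)&\le 2H\cdot z/M-2\beta'\cdot a(z)-|z|^2/M+|a(z)|^2\\&=\gamma_S-q-|z-H_S|^2/M+|a(z)-\beta'|^2\\&\le\gamma_S-q+2|a(H_S)-\beta'|^2 .\end{aligned}$$

The last step applies (C4) to $z-H_S$. Since $\gamma-q\le1$ and $|a(m)-\beta'|\le D$, this proves (C3).

*Step 3: summation.* Let $\mathsf P$ select each index $i$ independently with probability $p_i$. By (A3), for $|S|=k+j$,

$$\ln\mathsf P(S)=-M\Sigma+j\ln\lambda+\kappa M(\gamma_S-\gamma)/2+o(M).$$

By (5d) and $j^2/M\le CM\sqrt D$,

$$\Big(\frac{eMd}{n-j}\Big)^{(n-j)/2}e^{M\Sigma}\lambda^{-j}\le\Lambda^{-j}(d/D)^{(n-j)/2}e^{CM\sqrt D}.$$

In view of (C2) and (C3), it remains to show that

$$\mathsf E\exp\{sM(\gamma_S-\gamma)+3M|a(H_S-m)|^2\}\le e^{CM\sqrt D},$$

where $s=\{\zeta(n-j)/M-\kappa\}/2$ satisfies $s^2\le C\sqrt D$. We separate the two terms by the Cauchy–Schwarz inequality. For the first, (A5) gives

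$$\ln\mathsf Ee^{2sM(\gamma_S-\gamma)}\le\sum_ip_i(e^{2sH_i^2}-1-2sH_i^2)+o(M)\le Cs^2M+o(M).$$

The second term is present only when $r>3/5$. By the Kearns–Saul inequality, $X_l=v_l\cdot(H_S-m)$ is centered and sub-Gaussian, with variance proxy

$$\mathbb E[V_l^2H^2\sigma^2(p)]+o(1)\le C\|H^2\sigma^2(p)\|_6+o(1).$$

The norm on the right tends to zero with $\alpha$, so the proxy is at most $1/(24t)$. Then $\mathsf Ee^{6tX_l^2}\le\sqrt2$, and Hölder's inequality gives $\mathsf Ee^{6\sum_lX_l^2}\le\sqrt2$. ∎

### 2. Enlarging a good support

Put $d_1=D\exp\{2(1-4\eta)\Gamma/(1-r)\}$. Call $S$ *good* if $|S|=k$ and $D_S\le d_1$. For such an $S$, let $\hat x$ be the least-squares solution and $\xi=A^{\rm T}(y-A\hat x)/\sqrt{D_S}$. Define

$$\xi_*=(1-\eta)\sqrt{\frac{2L}{1-r}},\qquad \phi(z)=\Lambda\exp\Big\{\frac{1-2L^{-2}}2\min(z^2,\xi_*^2)\Big\}\le Ce^{-\eta L}.$$

The following four statements hold w.h.p.

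**(i)** *No $S$ with $k\le|S|\le k+2\Gamma M$ has $D_S\le D/2$. No $S$ with $|S|=k$ has $\tilde D_S\le D(1-C\sqrt D)$.*

Both follow from (C1), since $\Lambda^{-j}\le e^{C\Gamma LM}$ and $\Gamma L$ is small.

**(ii)** *The total weight satisfies*

$$\mathcal Z:=\sum_{0\le j\le2\Gamma M}\ \sum_{|S|=k+j}\Lambda^j\Big(\frac D{D_S}\Big)^{(n-j)/2}\mathbf 1\{D/2\le D_S\le2D\}\le e^{CM\sqrt D}.$$

Cut $[D/2,2D]$ into $M$ equal intervals, apply (C1) to each, and use Markov's inequality.

**(iii)** *For every good $S$ and every $T\subset S^c$ with $|T|\le2\Gamma M$,*

$$\Lambda^{|T|}(D_S/D_{S\cup T})^{(n-|T|)/2}\ge\prod_{i\in T}\phi(\xi_i).$$

Let $P_S^\perp$ project away from the columns of $A_S$. Given $A_S$, the bound $\|P_S^\perp A_T\|^2\le(1+L^{-2})n/M$ holds for all such $T$ except with probability $e^{C\Gamma LM-cM/L^4}$. By (2) and (A4), the expected number of good supports is at most $e^{\alpha^cM}$. Hence the bound holds for all good supports. Projecting the residual onto the columns of $P_S^\perp A_T$ gives

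$$\frac{D_{S\cup T}}{D_S}\le1-\frac{|\xi_T|^2}{n(1+L^{-2})}.$$

This proves (iii), because $|T|/n\le L^{-2}$.

**(iv)** *Every good $S$ satisfies $\sum_{i\notin S}\phi(\xi_i)\ge(1-2\eta)\Gamma M$.*

Condition on $\mathcal F$ and on the restriction of $G$ to $\mathcal V=\mathbb R^S+{\rm span}(v_1,\dots,v_t)$. This determines $\hat x$, $D_S$ and $\sigma^2=|G\Pi\hat x|^2/(MD_S)$. By (i), we need only consider $1-C\Gamma\le\sigma^2\le1$.

Differentiating (B5) shows that $\xi$ is a determined vector plus $\sigma$ times a standard Gaussian vector in $\mathcal V^\perp$. This subspace has codimension at most $t$ in $\mathbb R^{S^c}$. Add independent Gaussians in the missing directions. With probability at least $1/2$, independently of $\xi$, this changes $\sum\phi(\xi_i)$ by $o(M)$, since $\phi$ is Lipschitz.

The coordinates are now independent normal variables with variance $\sigma^2$. As $\phi$ is even and non-decreasing in $|z|$, its mean is smallest when they are centered. By (A4), the mean of the sum is thus at least

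$$(N-k)\Lambda\frac{2\xi_*}{\sqrt{2\pi}}\Big(1-\frac CL\Big)\ge\Big(1-\eta-\frac CL\Big)\Gamma M.$$

The summands lie in $[0,Ce^{-\eta L}]$. The Chernoff bound shows that (iv) fails for this $S$ with conditional probability at most $2\exp(-c\eta^2e^{\eta L}\Gamma M)\le e^{-2\Gamma M}$. By (C1), the expected number of good supports given $\mathcal F$ is at most $e^{\Gamma M}$. This proves (iv).

Now suppose that (i)–(iv) hold and that a good $S$ exists. Choose $I\subset S^c$ with

$$(1-2\eta)\Gamma M\le\sum_{i\in I}\phi(\xi_i)\le\Gamma M.$$

A subset $T\subset I$ drawn with probability proportional to $\prod_{i\in T}\phi(\xi_i)$ has mean size at most $\Gamma M$. Subsets with $|T|\le2\Gamma M$ therefore carry at least half of the weight. By (i) and (iii),

$$\mathcal Z\ge\frac12\Big(\frac D{d_1}\Big)^{n/2}\prod_{i\in I}(1+\phi(\xi_i))\ge\exp\{-(1-4\eta)\Gamma M+(1-3\eta)\Gamma M-o(M)\}.$$

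This contradicts (ii). Hence $D_*>d_1$ w.h.p., which is the lower bound in (8).

## Appendix D: Calculations for the upper bound

Here $t=t_*$ for every $r$. Probabilities are conditional on $\mathcal F$ until the last step. Put

$$\theta^2=(1+8\eta)\frac{2DL}{(1-r)^3},\qquad d_2=D\exp\Big\{\frac{2(1+7\eta)\Gamma}{1-r}\Big\},\qquad b=\frac{d_2}{1-r}.$$

### 1. Coefficients with a gap

Condition $\mathcal N(H',1/\kappa)$ to lie outside $(-\theta,\theta)$. This changes its mean and variance by $O(\theta)$, uniformly in $H'$, and the new mean is continuous and strictly increasing in $H'$. Choose $H'=H+O(\theta)$ so that the new mean is exactly $H$. Call the resulting density $\pi_H$ and its variance $\sigma_H^2$. Then $\pi_H\le C$, and its differential entropy satisfies

$${\rm Ent}(\pi_H)\ge\frac12\ln\frac{2\pi}\kappa+\frac\kappa2\sigma_H^2-2\theta\sqrt{\frac\kappa{2\pi}}\,e^{-\kappa H^2/2}-C\theta^2.\tag{D1}$$

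Extend $\mathsf P$ to a product law of vectors: $x_i$ is drawn from $\pi_{H_i}$ with probability $p_i$, and is zero otherwise. Its mean is $m$. Define

$$\Delta=\gamma-q+\frac{\mathbb E[p\sigma_H^2]}\alpha=\frac1{1-r}+O(\theta),\qquad \mathcal S=\Sigma+\frac{\mathbb E[p\,{\rm Ent}(\pi_H)]}\alpha.$$

We have $pe^{-\kappa H^2/2}\le\lambda$ and $2\theta\sqrt{\kappa/2\pi}\,\lambda/\alpha\le(1+4\eta+O(\alpha^c))\Gamma$. By (5c), $\kappa(\Delta-\gamma+q)\ge r+\ln(\kappa\Delta)$. Thus (D1) and (5d) give

$$\mathcal S\ge-\frac{1-r}2\ln\frac{eD}{(1-r)^2}+\frac r2\ln(2\pi e)+\frac12\ln\Delta-(1+5\eta)\Gamma.\tag{D2}$$

By the law of large numbers, the following hold with $\mathsf P$-probability at least $1/2$, where $S$ is the support of $x$.

- **(T1)** $|S|=k+o(M)$ and $|x-m|^2=M\Delta+o(M)$. The density of $\mathsf P$ at $x$, with respect to Lebesgue measure on $\mathbb R^S$, is $e^{-M\mathcal S+o(M)}$.
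- **(T2)** $a(x-m)=o(1)$ and $u(x)=u(m)+o(1)$.
- **(T3)** $\sum_ix_i^4\le CM$ and $\sum_ix_i\,{\rm sgn}H_i\ge cM$.
- **(T4)** $\#\{i\in S:|x_i|\le z\}\le CzM$ for all $z>0$.

Only $z\ge\theta$ matters in (T4), so the Glivenko–Cantelli theorem applies there.

Let $\nu$ be $\mathsf P$ conditioned on (T1)–(T4) and on the most probable support size $k'$ among such vectors. Then $\nu\le(2N+2)\mathsf P$ and $k'=k+o(M)$. Until subsection 4, we write $k,n$ for $k',M-k'$.

For two such vectors, put $\delta=|x-x'|^2/M$. By (T4), every $T\subset S$ has $|x_T|^2\ge c|T|^3/M^2$. Hence

$$|S\setminus S'|\le C\delta^{1/3}M.\tag{D3}$$

Since $\eta^2\theta^2/D\ge L^{1/3}$, (T4) also gives, for any fixed $c>0$ and small $\alpha$,

$$\sum_{i\in S}e^{-c\eta^2x_i^2/D}\le e^{-c\eta^2\theta^2/2D}\,\frac{CM\sqrt D}\eta\le\eta^2M\sqrt D.\tag{D4}$$

Let $\omega_x=(x-m)/|x-m|$, and consider the event $\mathcal A_x=\{|G\omega_x|^2\le b/\Delta\}$. Its probability does not depend on $x$. By Cramér's theorem, it is

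$$P_1=\exp\Big\{\frac M2\Big(\ln\frac b\Delta+1-\frac b\Delta\Big)+o(M)\Big\}.$$

Define also

$$\Omega=\exp\Big\{\frac M2\big(r\ln(2\pi eb)+(1-r)\ln(1-r)+r\big)\Big\}.$$

Substituting (D2) and the value of $d_2$, we obtain

$$e^{-M\mathcal S}\,\Omega\le P_1e^{-\eta\Gamma M}.\tag{D5}$$

### 2. Distant pairs

**Lemma 4.** *There is $K=K(r)$ such that*

$$\iint_{\delta>KD}\mathbb P(\mathcal A_x\cap\mathcal A_{x'})\,d\nu\,d\nu\le e^{o(M)}P_1^2.$$

*Proof.* Let $\rho=\omega_x\cdot\omega_{x'}$, so that $\delta=2\Delta(1-\rho)+o(1)$. Standard normal variables $g,g'$ with correlation $\rho$ satisfy

$$\mathbb Ee^{-s(g^2+g'^2)/2}\le(1+s)^{-1}(1-\rho^2)^{-1/2}\qquad(s\ge0).$$

The Chernoff bound with $1+s=\Delta/b$ gives

$$\mathbb P(\mathcal A_x\cap\mathcal A_{x'})\le e^{o(M)}P_1^2(1-\rho^2)^{-M/2}.\tag{D6}$$

The vector $x+x'$ has at most $2k$ non-zero entries, so (T3) gives $|x+x'|\ge c\sqrt M$. Since $q$ is small, it follows that $1+\rho\ge c$.

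*The range $KD<\delta\le c_0$.* Split it into dyadic shells $z/2<\delta\le z$. For fixed $x$, (D3) allows at most $\exp\{M(C+Cz^{1/3}L)\}$ supports $S'$. On each, $x'$ lies in a ball of volume at most $(Cz)^{k/2}$. By (T1), (D2) and (D6), the shell contributes at most

$$P_1^2\exp\Big\{M\Big(C+Cz^{1/3}L-\frac{1-r}2\ln\frac zD\Big)\Big\}.$$

For $z\le L^{-3}$, the exponent is negative if $K$ is large. For $z>L^{-3}$ we have $\frac{1-r}2\ln(z/D)\ge rL/2$, and it is negative if $c_0=c_0(r)$ is small.

*The range $\delta>c_0$.* Here $(1-\rho^2)^{-M/2}\le e^{K'MR^2}$, where $R=(x-m)\cdot(x'-m)/M$ and $K'=K'(r)$. Put $X_i=x_i-m_i$. For a small $c_2=c_2(r)$, the Gaussian tails of $\pi_H$ give

$$\mathsf E[X_i^2e^{c_2X_i^2}]\le Cp_ie^{c_1H_i^2/2}.$$

The $X_i$ are centered. For two independent samples and $|s|\le c_2$, (A5) therefore gives

$$\ln\mathsf Ee^{sMR}\le s^2\sum_i\big(\mathsf E[X_i^2e^{c_2X_i^2}]\big)^2\le s^2\alpha^cM.$$

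Taking $s=\pm4K'z$ gives $\mathsf P(|R|\ge z)\le2e^{-2K'Mz^2}$ for $z\le z_0=c_2/(4K')$. Thus $\mathsf E[e^{K'MR^2};|R|\le z_0]\le3$.

If $|R|>z_0$, then $|x\cdot x'|\ge z_0M/2$, because $q$ is small. The fourth-moment bound in (T3) forces $|S\cap S'|\ge cM$. By (A5), this has probability at most

$$\Big(\frac{e\sum_ip_i^2}{cM}\Big)^{cM}\le e^{-c'LM}.$$

This outweighs $e^{K'MR^2}\le e^{CM}$. Passing from $\mathsf P$ to $\nu$ costs only a polynomial factor. ∎

### 3. Nearby pairs

**Lemma 5.** *Uniformly in $x$ satisfying (T1)–(T4) with $|S|=k$, the following hold w.h.p. conditionally on $\mathcal A_x$.*

*(a) Some $\hat x\in\mathbb R^S$ has $|\hat x|^2\le CM$ and $|y-A\hat x|^2\le Md_2(1+C\sqrt D)$.*

*(b) $\int_{\delta\le KD}\mathbf 1_{\mathcal A_{x'}}\,\nu(dx')\le P_1$.*

*Proof.* Write

$$G=(G\omega_x)\omega_x^{\rm T}+B(I-\omega_x\omega_x^{\rm T}),$$

where $B$ has the unconditioned law of $G$ and is independent of $G\omega_x$. Given $\mathcal A_x$, the vector $\sqrt{M\Delta}\,G\omega_x$ is isotropic, with squared norm $Mb+o(M)$. We can couple it, within distance $o(\sqrt M)$, to a vector $w$ with law $\mathcal N(0,bI)$ that is independent of $B$. W.h.p., $\|B\|\le3/\sqrt\alpha$ and $|B\omega_x|\le2$.

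(a) By (T2) and (B6), $|u(x)|\le CD$ and $|G\Pi x-w|\le CD\sqrt M$. Let $W$ be the subspace of $\mathbb R^S\cap\omega_x^\perp$ on which $a$ and the linear part of $u$ vanish. It has bounded codimension in $\mathbb R^S$. For $z\in W$,

$$u(x+z)=u(x),\qquad G\Pi(x+z)=G\Pi x+Bz.$$

The minimum of $|w+Bz|^2$ over $W$ is $nb+o(M)=Md_2+o(M)$. The minimizer has $|z|\le C|w|$, since the singular values of $B_S$ are bounded below. Now apply (B5) to $\hat x=x+z$.

(b) *Reduction to a sum over supports.* We have the identity

$$G\omega_{x'}=G\omega_x+B(\omega_{x'}-\omega_x)+(1-\rho)(B\omega_x-G\omega_x).$$

If $\delta\le KD$, then $1-\rho\le CD$, so $\mathcal A_{x'}$ implies

$$|w+B(x'-x)|^2\le Mb',\qquad b'=b(1+C\sqrt D).$$

Let $\mathcal R_{S'}$ be the minimum of the left side over $\mathbb R^{S'}$. In particular, $\mathcal R_S=nb+o(M)$. The last inequality defines an ellipsoid in $\mathbb R^{S'}$. Its volume is that of the unit ball multiplied by

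$$(Mb'-\mathcal R_{S'})_+^{k/2}\det(B_{S'}^{\rm T}B_{S'})^{-1/2}.$$

The determinant is a product of independent variables $\chi^2_{M'-i}/M$, $0\le i<k$. For each fixed $s$, $\mathbb E(\chi_l^2/l)^{-s}=1+O_s(1/l)$. Markov's inequality with arbitrarily large fixed $s$, and a union bound, show that w.h.p., for all $S'$,

$$\ln\det(B_{S'}^{\rm T}B_{S'})\ge M\int_0^r\ln(1-z)\,dz-o(M).$$

Also $\mathcal R^{n/2}(Mb'-\mathcal R)_+^{k/2}\le(nb')^{n/2}(kb')^{k/2}$ for all $\mathcal R\ge0$. By (T1) and (D3), the integral in (b) is therefore at most

$$e^{-M\mathcal S}\,\Omega\,e^{CM\sqrt D}\,\mathcal W,\qquad \mathcal W=\sum_{|S'|=k,\ |S\setminus S'|\le CD^{1/3}M}\Big(\frac{\mathcal R_S}{\mathcal R_{S'}}\Big)^{n/2}.$$

By (D5), it suffices to prove that $\mathcal W\le e^{CM\sqrt D}$ w.h.p.

*Removing columns.* Let $T\subset S$ with $|T|\le CD^{1/3}M$. Let $Q_T$ project onto the orthogonal complement of $B\mathbb R^{S\setminus T}$ in $B\mathbb R^S$. Then

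$$\mathcal R_{S\setminus T}-\mathcal R_S=|Q_T(Bx_T-w)|^2\ge(1-\eta)|Q_TBx_T|^2-\eta^{-1}|Q_Tw|^2.$$

The variable $|Q_TBx_T|^2$ has the law $|x_T|^2\chi^2_{M'-k+|T|}/M$. It is at least $(1-\eta)(1-r)|x_T|^2$ for all these $T$, except with probability $e^{CD^{1/3}LM-c\eta^2M}$.

Next, $|Q_Tw|^2/b$ has the law $\chi^2_{|T|}$. By (D4),

$$\mathbb E\sum_{T\subset S}\exp\frac{|Q_Tw|^2-\eta^2(1-r)|x_T|^2}{4b}=\prod_{i\in S}\big(1+\sqrt2\,e^{-\eta^2(1-r)x_i^2/4b}\big)\le e^{\sqrt2\eta^2M\sqrt D}.$$

Thus w.h.p. $|Q_Tw|^2\le\eta^2(1-r)|x_T|^2+8b\eta^2M\sqrt D$ for all $T$. Combining these estimates gives

$$\frac{\mathcal R_{S\setminus T}}{\mathcal R_S}\ge(1-C\sqrt D)(1+J_T),\qquad J_T=(1-4\eta)\frac{(1-r)|x_T|^2}{MD}.\tag{D7}$$

*Adding columns.* Condition on $(B_S,w)$ satisfying (D7), and put $s=(1-\eta)n/2$. If $S\setminus S'=T$ has $j\ge1$ elements, then $\mathcal R_{S'}/\mathcal R_{S\setminus T}$ has the law ${\rm Beta}(n_0/2,j/2)$, where $n_0=M'-k$. For even $j$, its moment of order $-s$ is

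$$\prod_{0\le i<j/2}\frac{n_0/2+i}{n_0/2-s+i}.$$

This moment increases with $j$, so it is at most $(2/\eta)^j$ for every $j$. By subadditivity of $z\mapsto z^{1-\eta}$,

$$\mathbb E[\mathcal W^{1-\eta}\mid B_S,w]\le e^{CM\sqrt D}\sum_{|T|\le CD^{1/3}M}\binom N{|T|}\Big(\frac2\eta\Big)^{|T|}(1+J_T)^{-s}.$$

The terms with $J_T>\eta$ sum to at most $e^{CD^{1/3}LM-c\eta M}\le1$. For the others,

$$s\ln(1+J_T)\ge(1-6\eta)\frac{(1-r)^2|x_T|^2}{2D}\ge\sum_{i\in T}\Big(\frac L{1-r}+\frac{c\eta x_i^2}D\Big).$$

The last step uses $|x_i|\ge\theta$ and $(1-7\eta)(1+8\eta)\ge1$.

Finally, use $\binom Nj\le z^{-j}e^{Nz}$ with $z=\alpha\sqrt D\asymp e^{-L/(1-r)}$. By (D4), the remaining terms sum to at most

$$e^{M\sqrt D}\prod_{i\in S}\big(1+C\eta^{-1}e^{-c\eta x_i^2/D}\big)\le e^{CM\sqrt D}.$$

Markov's inequality completes the proof. ∎

### 4. The second moment and concentration

Let $Z$ be the $\nu$-measure of those $x$ for which $\mathcal A_x$ and both conclusions of Lemma 5 hold. Then $P_1/2\le\mathbb E[Z\mid\mathcal F]\le P_1$. Pairs with $\delta\le KD$ contribute at most $P_1Z$ to $Z^2$, and Lemma 4 controls the others. Thus

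$$\mathbb E[Z^2\mid\mathcal F]\le e^{o(M)}P_1^2.$$

The Cauchy–Schwarz inequality, followed by averaging over $\mathcal F$, gives $\mathbb P(Z>0)\ge e^{-o(M)}$.

We now restore $k=\lfloor rM\rfloor$. If $k'>k$, delete the $k'-k=o(M)$ smallest entries of $\hat x$ on $S$. Their norm is $o(\sqrt M)$, and $\|A\|\le3/\sqrt\alpha$ except with exponentially small probability. Consequently

$$F(A)=\min\{|y-Ax|:\ \|x\|_0\le k,\ |x|^2\le CM\}$$

is at most $\sqrt{Md_2(1+C\sqrt D)}$ with probability at least $e^{-o(M)}$.

The function $F$ is $\sqrt C$-Lipschitz in the standard Gaussian matrix $\sqrt MA$. Gaussian concentration shows that the same bound, increased by $o(\sqrt M)$, holds for $\mathbb EF$, and then for $F$ w.h.p. Hence $D_*\le d_2(1+C\sqrt D)$ w.h.p. This is the upper bound in (8), and the theorem is proved. ∎
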